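# Subsample Design and Variance Estimation for $V$-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many base learners are needed to estimate the variance of a $V$-statistic of growing degree when the subsamples may be chosen freely. Consider bounded kernels of degree $k$ whose complete $V$-statistic has variance at least $k/(n\kappa)$, where $\kappa\to\infty$, $k\kappa=o(n)$ and $k\ge\log^4\kappa$. Under a fourth moment condition, we show that ratio-consistent estimation from $B$ subsamples chosen in advance is possible if and only if $B/(\kappa\log^4\kappa)\to\infty$. If subsamples may depend on earlier outputs, it is possible if and only if $B/(\kappa\log^3\kappa)\to\infty$, and two stages suffice. The lower bounds cover every subsample structure and every bias correction. Neither threshold involves $n$, and adaptivity saves exactly one logarithmic factor.

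**Keywords:** $V$-statistics, variance estimation, ensemble methods, minimax lower bounds, adaptive design.

## 1. Introduction

This paper studies the computational cost of variance estimation for ensembles. An ensemble averages a base learner $h$ over subsamples of size $k$ drawn from $n$ observations. When subsamples are drawn with replacement, the average over all of them is a $V$-statistic. Its variance $\sigma^2$ is the part of the prediction variance that remains however many base learners are added.

Zhou, Mentch and Hooker [1] study these statistics when $k$ grows with $n$, and find that estimates of $\sigma^2$ are badly biased unless the number $B$ of base learners is large. They compare the nested subsamples of the Internal Variance Estimation Method (IM) [2] with a Balanced Variance Estimation Method (BM). They identify the latter with the Infinitesimal Jackknife (IJ) under a balanced subsample structure, and they correct its bias. They also point out that the best use of a given budget is unknown, even among nested structures.

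We ask how far this program can be taken when both the subsamples and the estimator are optimized. Scale the kernel so that $|h|\le1$. Then $\sigma^2\le k/n$, and we let $\kappa$ bound the factor by which $\sigma^2$ falls short of this value. Thus $\kappa$ is large when only a small part of the base learner is additive in the observations. The answer is as follows.

| Subsamples | Ratio-consistent estimation is possible if and only if |
|---|---|
| chosen before any base learner is evaluated | $B/(\kappa\log^4\kappa)\to\infty$ |
| chosen using earlier outputs | $B/(\kappa\log^3\kappa)\to\infty$ |

The logarithms arise because the overlap of two subsamples cannot be negative. The additive part of a kernel is a derivative with respect to overlap, taken at the endpoint zero. Separating it from the interactions requires polynomials of degree about $\log\kappa$, and an endpoint derivative amplifies noise by the square of the degree. Our lower bounds show that no arrangement of subsamples avoids this cost.

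We make three contributions. We prove lower bounds for all fixed and all adaptive subsample structures. We give a fixed design that attains the first bound. We give a two-stage design that attains the second, and therefore outperforms every fixed design.

Section 2 sets up the problem and reviews earlier work. Section 3 presents the lower bounds, Section 4 the matching estimators, and Section 5 some open questions. All proofs are in the Appendix.

## 2. Related Work on Variance Estimation

### 2.1 Setting

Let $Z_1,\dots,Z_n$ be i.i.d. from $F_Z$, and put $\lambda=k/n$. The kernel $h(z_1,\dots,z_k;\omega)$ is symmetric in the $z$'s and may depend on a randomization parameter $\omega$. For an index vector $I\in[n]^k$, write
$$f(I)=\mathbb E_\omega h(Z_{I_1},\dots,Z_{I_k};\omega).$$
Let $\mathbb E_*$ denote expectation over uniform indices, given the data. Define
$$V=\mathbb E_*f(I),\qquad \sigma^2=\operatorname{Var}(V),\qquad W=\sigma^2/\lambda,$$
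$$g(z)=\mathbb E[V\mid Z_1=z]-\mathbb EV,\qquad \psi(i)=\mathbb E_*[f(I)\mid I_1=i]-V.$$

With infinitely many base learners, IJ equals $\sum_i\lambda^2\psi(i)^2$. The following lemma relates this quantity to $\sigma^2$. It assumes nothing about how the kernel treats repeated observations.

**Lemma 2.1.** *If $|h|\le1$ and $\lambda\le1/2$, then $W\le1$,*
$$0\le\sigma^2-n\mathbb Eg(Z_1)^2\le\lambda^2,\qquad\text{and}\qquad \mathbb E\sum_{i=1}^n\{\lambda\psi(i)-g(Z_i)\}^2\le8\lambda^2 .$$

The parameters $k$, $\kappa$ and $B$ may depend on $n$. We assume throughout that
$$\kappa\to\infty,\qquad \lambda\kappa\to0. \tag{1}$$
Fix a constant $M_4\ge7$. Let $\mathcal H_n$ be the class of pairs $(F_Z,h)$ such that
$$|h|\le1,\qquad W\ge1/\kappa,\qquad \mathbb Eg^4\le M_4\,k\,(\mathbb Eg^2)^2. \tag{2}$$

In the notation of [1], $n\mathbb Eg^2=k^2\zeta^*_{1,k}/n$. So $\kappa$ plays the role of the ratio $\zeta_{k,k}/(k\zeta^*_{1,k})$, and (1) implies the condition $\zeta^*_{k,k}/(n\zeta^*_{1,k})\to0$ used there. The factor $k$ in the moment condition allows the influence to be carried by a fraction $1/k$ of the population, as it is for nearest-neighbor rules. By Lemma 2.1 and Lyapunov's theorem, $(V-\mathbb EV)/\sigma$ is asymptotically standard normal throughout $\mathcal H_n$.

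**Definition 2.2.** A *procedure with budget $B$* knows $n,k,\kappa$ and the data, and may be randomized. It chooses at most $B$ tuples of $k$ observations, with repetitions allowed, and observes the kernel on each tuple with an independent $\omega$. It has no other access to $h$. It then reports $\hat\sigma^2$. The design is *fixed* if the tuples do not depend on the kernel outputs, and *adaptive* if they may. A sequence of procedures is *consistent* if, for every $\epsilon>0$,
$$\sup_{\mathcal H_n}\mathbb P\big(|\hat\sigma^2/\sigma^2-1|>\epsilon\big)\to0.$$

### 2.2 Existing Methods

IM, BM, IJ and their bias corrections all use fixed designs. Efron [3] applies IJ to bagging, and Wager, Hastie and Efron [4] analyze its Monte Carlo error and propose a correction that works with order $n$ replicates. Consistency results for subsampling without replacement appear in [5, 6]. The bias removed from BM in [1] is about $k\zeta_{k,k}/B$, which is negligible throughout $\mathcal H_n$ only when $B\gg\kappa n$.

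Other fixed designs include little bags [7, 8] and matched disjoint subsamples [9]. RoyChowdhury and Lam [10] bypass variance estimation and obtain intervals from budgets growing faster than $n/k$. For a fixed smooth simulation model, Lam and Qian [11] show that any diverging budget suffices for ratio consistency. Their setting is analogous to bounded $\kappa$.

The closest work in method is that of Bogdanov and Taschin [12]. They estimate the squared distance from a function on the Boolean cube to the linear functions, within additive error $\epsilon$, from $O(\epsilon^{-2}\log^3(1/\epsilon))$ queries. This is optimal for their problem up to the logarithmic factor. At the accuracy $1/\kappa$ relevant here, their bound is $\kappa^2\log^3\kappa$.

They cancel interactions by combining noise rates at Chebyshev nodes. Filters of this kind also appear in proofs of Pisier's inequality; see Iyer et al. [13]. We use the same device in Section 4.1. To our knowledge, the exact thresholds, the lower bounds over all designs and the gain from adaptivity are new.

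## 3. Lower Bounds

**Theorem 3.1.** *Assume (1) and $k\ge2$. Put $\varrho=4$ for fixed designs and $\varrho=3$ for adaptive designs. There is an absolute constant $c>0$ such that, for each $\epsilon\in(0,1]$, every sequence of procedures with*
$$B\le\frac c\epsilon\,\kappa\min\{k,\log^\varrho\kappa\}$$
*satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal H_n}\ \mathbb P\big(|\hat\sigma^2/\sigma^2-1|>\epsilon/4\big)\ge\frac13 .$$
*This holds even if the supremum is restricted to non-randomized kernels with values $\pm1$.*

The kernels are constructed as follows. Choose an integer $1\le s\le k$ and a large multiple $\mathsf N$ of $2k$. Let $F_Z$ be uniform on $[\mathsf N]$, and call a fixed fraction $p=s/(2k)$ of the values *active*.

For a tuple $(z_1,\dots,z_k)$, let $U$ be its set of distinct values. Let $S$ be the active part of $U$ if that part has at most $s$ elements, and let $S=\emptyset$ otherwise. Define
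$$h(z_1,\dots,z_k)=\operatorname{sgn}\Big(\sum_{\emptyset\ne J\subseteq S}c_{|J|}\,\xi_J+\xi'_U\Big),\qquad c_1^2=\frac\delta s,\qquad c_j^2=\frac{j!}{(2s)^j}\quad(j\ge2). \tag{3}$$
The coefficients $\xi_J$ and $\xi'_U$ are independent standard normal variables, drawn once and then held fixed.

The variance $\sigma^2$ is asymptotically proportional to $\delta$, which will be of order $1/\kappa$. The interaction of order $j$ has variance at most $2^{-j}$, so about $\log\kappa$ orders are available to conceal the additive term. The proof builds polynomials out of these interactions that imitate the additive term on any collection of subsamples.

*Remark.* The proof allows the procedure to know $F_Z$ and to evaluate $h$ on arbitrary tuples from the sample space, so synthetic data do not help. For fixed designs we take $s=k$. The kurtosis of $g$ then tends to $6$, so that bound does not rely on the factor $k$ in (2).

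## 4. Variance Estimation

### 4.1 Anchors and Probes

IM holds one observation fixed and resamples the others. We instead start from two independent uniform index vectors $a^+,a^-\in[n]^k$, called an *anchor pair*, and retain a random part of them. Define $\Delta\in\mathbb R^k$ by
$$\Delta_r=\{\psi(a_r^+)-\psi(a_r^-)\}/2 .$$
A slowly growing number of anchor pairs is enough to determine $W$.

**Lemma 4.1.** *Let $T$ be either $2(\sum_r\Delta_r)^2$ or $2\|\Delta\|_2^2$. Let $\bar T$ be its average over $R$ independent anchor pairs. If $R\to\infty$, then $\mathbb E|\bar T/W-1|\to0$ uniformly over $\mathcal H_n$. In particular, $\mathbb ET=(1+o(1))W$.*

We next measure linear functions of $\Delta$. For $D\ge1$, let $\mu_D$ be the signed measure on the nodes $\frac14\sin^2(j\pi/(2D))$, $0\le j\le D$, such that
$$\int P\,d\mu_D=P'(0)\quad\text{for all polynomials $P$ of degree at most }D.$$
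By Lagrange's formula, its weights alternate in sign. The Chebyshev polynomial of degree $D$ evaluated at $1-8t$ alternates between $\pm1$ on the nodes. Taking it for $P$ shows that $\mu_D$ has total variation $8D^2$.

A *probe of degree $D$ in direction $v\in\mathbb R^k$* uses one base learner:

1. Draw a uniform sign $\varsigma$, and draw a node $t$ with probability $|\mu_D\{t\}|/(8D^2)$.
2. Fill the positions independently. Position $r$ receives $a_r^{\varsigma\operatorname{sgn}(v_r)}$ with probability $1-e^{-t|v_r|}$, and a fresh uniform index otherwise.
3. Return the kernel output multiplied by $8D^2\,\varsigma\operatorname{sgn}(\mu_D\{t\})$.

**Lemma 4.2.** *Given the data, the anchors and $v$, write the mean of a probe as $\langle v,\Delta\rangle+\rho_D(v)$. Suppose that $v=(1,\dots,1)$, or that $v\sim\mathcal N(0,I_k)$ independently of the data and anchors. Then $\mathbb E\rho_D(v)^2\le64D^44^{-D}$.*

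For the rest of this section, let $d=\lceil2\log_2\kappa\rceil$.

### 4.2 A Fixed Design

> **Algorithm 1: Fixed design**
>
> 1. Draw $R$ independent anchor pairs.
> 2. For pair $j$, let $\hat L_j$ be the average of $m$ independent probes of degree $d$ in direction $(1,\dots,1)$.
> 3. Return $\hat\sigma^2=(2\lambda/R)\sum_j\hat L_j^2$.

**Theorem 4.3.** *Under (1), Algorithm 1 is consistent if $R\to\infty$ and $m/(\kappa\log^4\kappa)\to\infty$. It uses $Rm$ base learners.*

### 4.3 A Two-stage Design

Algorithm 1 probes in a direction unrelated to $\Delta$. We can do better by first finding a direction that is slightly correlated with $\Delta$. This first step requires extrapolation but no differentiation, which makes it cheaper.

Put $t_0=1/(4d^2)$. Let $\nu$ be the signed measure on the nodes $t_0+(1-t_0)\sin^2(j\pi/(2d))$, $0\le j\le d$, such that $\int P\,d\nu=P(0)$ for all polynomials of degree at most $d$. The same alternation argument gives its total variation as
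$$\cosh\{2d\operatorname{artanh}(1/(2d))\}\in[1,2].$$
Set
$$A_\nu=\sum_t\frac{|\nu\{t\}|}{t\lfloor1/t\rfloor}\in[1,4],\qquad \alpha=\frac{\sqrt{2/\pi}}{A_\nu}.$$

A *score* $X\in\mathbb R^k$ uses at most $4d^2$ base learners:

1. Draw a node $t$ with probability $|\nu\{t\}|/(A_\nu t\lfloor1/t\rfloor)$, and draw $G\sim\mathcal N(0,I_k)$.
2. Form $\lfloor1/t\rfloor$ disjoint groups of positions. Each position independently joins any given group with probability $t$, and joins none with the remaining probability.
3. For each group $\ell$, evaluate one base learner. Positions $r$ in the group receive $a_r^{\operatorname{sgn}G_r}$, and all others receive fresh uniform indices. Round the output randomly and without bias to $y_\ell\in\{-1,1\}$.
4. Set $X_r=\operatorname{sgn}(\nu\{t\})\,y_\ell G_r$ if $r$ is in group $\ell$, and $X_r=G_r$ if $r$ is in no group.

The right number of scores depends on the unknown $W$, so we run a dyadic grid of guesses in parallel. For each $w\in\{1,\frac12,\frac14,\dots\}$ with $w\ge1/\kappa$, put
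$$K_w=\lceil R^2(\kappa w)^{1/12}\rceil,\qquad m_w=\lceil d/w\rceil,\qquad m'_w=\lceil K_w^6d^3/w\rceil .$$

> **Algorithm 2: Two-stage design**
>
> 1. Draw $R$ independent anchor pairs.
> 2. *First stage.* For each pair $j$ and each $w$, let $v_{j,w}$ be the sum of $m_w$ independent scores, divided by $\sqrt{m_w}$.
> 3. *Second stage.* Let $\hat L_{j,w}$ be the average of $m_w'$ independent probes of degree $K_wd$ in direction $v_{j,w}$, using pair $j$.
> 4. Put $\hat W_w=2(R\alpha\sqrt{m_w})^{-1}\sum_j\hat L_{j,w}$.
> 5. Return $\hat\sigma^2=\lambda\hat W_w$ for the largest $w$ with $\hat W_w\ge w/4$, or $0$ if there is none.

**Theorem 4.4.** *Under (1), Algorithm 2 is consistent if $R\to\infty$. It uses $O(R^{13}\kappa\log^3\kappa)$ base learners.*

The difficulty is that $v_{j,w}$ depends on the anchors, so Lemma 4.2 does not apply directly. We use the entropy power inequality to show that its conditional law is on average within relative entropy $O(d)$ of a standard normal law, whatever the dimension $k$. This is enough to transfer the exponentially small bound of Lemma 4.2. Controlling adaptivity through information is an idea from adaptive data analysis [14].

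Since $R$ may grow arbitrarily slowly, the upper and lower bounds match.

**Corollary 4.5.** *Assume (1) and $k\ge\log^4\kappa$. A consistent procedure with a fixed design exists if and only if $B/(\kappa\log^4\kappa)\to\infty$. A consistent procedure with an adaptive design exists if and only if $B/(\kappa\log^3\kappa)\to\infty$.*

For necessity, apply Theorem 3.1 with a small $\epsilon$ along a subsequence on which the ratio is bounded.

As an example, the nondegeneracy assumption $\lim k^2\zeta^*_{1,k}>0$ of [1] corresponds to $\kappa\asymp k$. For $k\to\infty$ with $k=o(\sqrt n)$, the two thresholds are then $k\log^4k$ and $k\log^3k$.

## 5. Conclusion

We have found the order of the smallest budget for consistent variance estimation, over all subsample structures and all estimators. When $W$ is of order $1/\kappa$ and the kernel variance is of order one, an ordinary ensemble needs order $\kappa n/k$ base learners before its Monte Carlo variance falls to $\sigma^2$. Under (1), both thresholds are a vanishing fraction of this number. A separate designed experiment can therefore estimate $\sigma^2$ at asymptotically negligible extra cost.

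The results concern worst-case kernels accessed through their outputs, and a particular tree algorithm may be easier. Our constants are large, and we make no claim about finite-sample performance. We have not determined the thresholds for very small $k$, or the adaptive threshold when the kurtosis of $g$ is bounded.

## Appendix A: Proofs

Throughout, $C$ denotes an absolute constant and $\Phi$ is the standard normal distribution function. Asymptotic statements in A.3–A.6 are uniform over $\mathcal H_n$.

### A.1 Proof of Lemma 2.1

For fixed $I$, let $f(I)=\sum_{J\subseteq[n]}H_J(I)$ be the Hoeffding decomposition of $f(I)$ as a function of the data. Write $\|\cdot\|$ for the $L^2$ norm over the data, and let $e_J$ be the average of $\|H_J(I)\|^2$ over $I$. Then $\sum_Je_J\le1$.

Let $N_i$ count the occurrences of $i$ in $I$. The term $H_J(I)$ vanishes outside the event $A_J=\{N_j\ge1\text{ for all }j\in J\}$, so only $|J|\le k$ matters. For any function $\varphi$ of $I$, Cauchy–Schwarz gives
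$$\|\mathbb E_*[\varphi H_J]\|^2\le\mathbb E_*[\varphi^21_{A_J}]\,e_J. \tag{4}$$
We have $\mathbb P(A_J)\le\mathbb E\prod_{j\in J}N_j\le\lambda^{|J|}$. Hence the $J$-component of $V$ has squared norm at most $\lambda^{|J|}e_J$. This proves the first two claims.

Next, $\lambda\psi(i)=\mathbb E_*[(N_i-\lambda)f]$ has $J$-component $D_{i,J}=\mathbb E_*[(N_i-\lambda)H_J]$. For $i\in J$, (4) gives
$$\|D_{i,J}\|^2\le\mathbb E\Big[N_i\prod_{j\in J}N_j\Big]e_J\le2\lambda^{|J|}e_J.$$
Relabeling the indices outside $J$ leaves $H_J(I)$ unchanged, so $D_{i,J}$ is the same for all $i\notin J$. Since $\sum_iD_{i,J}=0$, we get $D_{i,\emptyset}=0$ and
$$\sum_{i\notin J}\|D_{i,J}\|^2\le\frac{|J|}{n-|J|}\sum_{i\in J}\|D_{i,J}\|^2.$$

A set with $|J|\ge2$ therefore contributes at most $4|J|\lambda^{|J|}e_J\le8\lambda^2e_J$ to the sum in the lemma. For $J=\{j\}$, the indices $i\ne j$ contribute at most $4\lambda^2e_J$. Finally, $g(Z_j)=\mathbb E_*H_{\{j\}}$, so (4) gives
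$$\|D_{j,\{j\}}-g(Z_j)\|^2\le\mathbb E[(N_j-1-\lambda)^21_{N_j\ge1}]\,e_{\{j\}}\le\{\mathbb EN_j(N_j-1)+\lambda^2\}e_{\{j\}}\le2\lambda^2e_{\{j\}}.$$
Summing over $J$ completes the proof. ∎

### A.2 Proof of Theorem 3.1

Put $D=\lfloor\frac1{12}\log_{10}\kappa\rfloor$. Take $s=k$ for fixed designs and $s=\min\{k,D^3\}$ for adaptive designs. We compare the two priors on kernels given by (3) with
$$\delta_0=20/\kappa,\qquad\delta_1=(1+\epsilon)\delta_0 .$$

**Step 1: the variance under each prior.** Let $p_1=\mathbb P(1\le N_1<k)$, so that $p_1\sim\lambda$. For a fixed kernel, put
$$\chi(z)=\mathbb E[f(I)\mid Z_1=z,\ 1\le N_1<k].$$
Then
$$\big|g(z)-p_1\{\chi(z)-\mathbb E\chi(Z_1)\}\big|\le2n^{-k}. \tag{5}$$

Given $1\le N_1<k$, let $j$ be the number of distinct indices other than $1$ that occur in $I$ and carry active values. The law of $j$ depends on neither $\mathsf N$ nor $\delta$, and $\mathbb Ej\le kp=s/2$. For $j<s$, put
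$$\tau_j^2=1+\sum_{i\ge2}c_i^2\binom{j+1}i\in[1,3/2],$$
and define the odd function
$$\phi(x)=\mathbb E\Big[1_{j<s}\Big\{2\Phi\Big(c_1x\big/\sqrt{\tau_j^2+jc_1^2}\Big)-1\Big\}\Big].$$

Fix $n$ and let $\mathsf N\to\infty$. Consider two independent copies of the random tuple defining $\chi(z)$. With probability tending to one, distinct indices carry distinct values, and the two tuples share only the value $z$.

For active $z$, their kernel values are then independent under the prior given $\xi_{\{z\}}$. Their conditional means are given by the integrand defining $\phi(\xi_{\{z\}})$. Expanding the square shows that $\chi(z)-\phi(\xi_{\{z\}})\to0$ in mean square under the prior. For inactive $z$, the same argument gives $\chi(z)\to0$. Both limits are uniform in $z$ by symmetry.

Boundedness and the law of large numbers now give, in prior probability,
$$\mathbb E\chi(Z_1)\to0,\qquad\mathbb E\chi(Z_1)^q\to p\,\mathbb E\phi(\xi)^q\quad(q=2,4),$$
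where $\xi\sim\mathcal N(0,1)$. Since $c_1^2\le\delta$ and $jc_1^2\le\delta$ for $j<s$, Taylor's theorem gives
$$|\phi(x)-\Lambda c_1x|\le Cc_1\delta(|x|+|x|^3),\qquad \Lambda=\sqrt{2/\pi}\;\mathbb E[1_{j<s}/\tau_j].$$
The number $\Lambda$ is the same under both priors. Markov's inequality gives $\mathbb P(j<s)\ge1/2$, so $\Lambda^2\ge1/(3\pi)$.

Now let $\mathsf N$ grow sufficiently fast with $n$. The error in (5) is $o(\lambda\sqrt{\delta/k})$, which is negligible. With prior probability tending to one, we obtain
$$n\mathbb Eg^2=(1+o(1))\frac{\lambda\delta\Lambda^2}2,\qquad\frac{\mathbb Eg^4}{(\mathbb Eg^2)^2}=(1+o(1))\frac{6k}s .$$
By Lemma 2.1 and (1), on the same event
$$\sigma^2=(1+o(1))\lambda\delta\Lambda^2/2. \tag{6}$$
Since $20>6\pi$ and $M_4\ge7$, these kernels belong to $\mathcal H_n$ for large $n$.

**Step 2: a Gaussian testing problem.** Represent a set $S$ of at most $s$ active values by the vector $x=x(S)=1_S/\sqrt s$. Then $x\ge0$ and $\|x\|_2\le1$. Put $\gamma=\delta_1-\delta_0$. Consider an experiment that answers query $S_b$ with
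$$Y_b=\langle\beta,x(S_b)\rangle+\sum_{J\subseteq S_b,\ |J|\ge2}c_{|J|}\xi_J+\varepsilon_b,\qquad b=1,\dots,B,$$
where the $\varepsilon_b$ are independent standard normals. Under $P_0$ we have $\beta=0$, and under $P_1$ we have $\beta\sim\mathcal N(0,\gamma I)$.

This experiment can simulate the original one. Generate the data and an independent $\beta_0\sim\mathcal N(0,\delta_0I)$. Report $\operatorname{sgn}(Y_b+\langle\beta_0,x(S_b)\rangle)$, reusing the earlier answer whenever a set $U$ recurs. It therefore suffices to bound $\mathrm{KL}(P_0\|P_1)$.

We condition on all auxiliary randomness. Then $S_b$ is a function of $Y_1,\dots,Y_{b-1}$, and it is constant for a fixed design.

Let $\mathbf X$ have rows $x(S_b)^\top$. Let $\mathbf F$ have entries $c_{|J|}1_{J\subseteq S_b}$ for $2\le|J|\le s$. Put
$$\Sigma=I+\mathbf F\mathbf F^\top,\qquad u=\mathbf X^\top\Sigma^{-1}Y,\qquad M=\mathbf X^\top\Sigma^{-1}\mathbf X.$$
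Given $\beta$ and the $\xi_J$, the density of $Y$ is a product of normal densities. Integrating out these coefficients gives the centered normal density formula with covariance $\Sigma$ under $P_0$, and $\Sigma+\gamma\mathbf X\mathbf X^\top$ under $P_1$. This is true for adaptive designs too, with the matrices evaluated at the realized queries. Woodbury's identity then yields
$$2\,\mathrm{KL}(P_0\|P_1)=\mathbb E_0\big[\log\det(I+\gamma M)-\gamma u^\top(I+\gamma M)^{-1}u\big].$$

Let $\Sigma=LL^\top$ be the Cholesky factorization. Under $P_0$, the entry $e_b$ of $L^{-1}Y$ is standard normal given the past. The row $r_b^\top$ of $L^{-1}\mathbf X$ is determined by the past. Thus
$$u=\sum_be_br_b,\qquad M=\sum_br_br_b^\top,\qquad\mathbb E_0\|u\|_2^2=\mathbb E_0\operatorname{tr}M. \tag{7}$$
Using $\log\det(I+\gamma M)\le\gamma\operatorname{tr}M$ and $(I+\gamma M)^{-1}\succeq I-\gamma M$, we conclude that
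$$\mathrm{KL}(P_0\|P_1)\le\tfrac12\gamma^2\,\mathbb E_0[u^\top Mu]. \tag{8}$$

**Step 3: imitating linear functions by interactions.** For a function of the form $P(x(S))=\sum_{J\subseteq S,|J|\ge2}a_J$ on sets of size at most $s$, define
$$\|P\|_*^2=\sum_{2\le|J|\le s}a_J^2/c_{|J|}^2.$$
The ridge identity $z^\top\Sigma^{-1}z=\min_\theta\{\|\theta\|_2^2+\|z-\mathbf F\theta\|_2^2\}$ shows that, for every such $P$ and every vector $v$,
$$v^\top Mv\le\|P\|_*^2+\sum_b\{\langle v,x(S_b)\rangle-P(x(S_b))\}^2. \tag{9}$$

For an integer $m\ge0$, define the polynomial $q_m$ of degree $m$ by
$$q_m(\sin^2\theta)=\frac{\sin((2m+1)\theta)}{(2m+1)\sin\theta}=\frac1{2m+1}\sum_{j=-m}^me^{2\mathrm ij\theta},$$
and put $\eta_m=(2m+1)^{-2}$. Then $q_m(0)=1$. On $[0,1]$ we have $|q_m|\le1$ and $tq_m(t)^2\le\eta_m$.

All roots of $q_m$ are positive, so its coefficients $q_{m,j}$ alternate in sign. Taking $\theta$ imaginary gives
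$$\sum_j|q_{m,j}|y^j=q_m(-y)\le(4y+2)^m,\qquad y\ge0. \tag{10}$$
We also have, for nonnegative $y_i$ with sum $y\le1$,
$$\sum_iy_i\,q_m(y-y_i)^2\le2\eta_m+\max_iy_i. \tag{11}$$
Indeed, at most one index has $y_i>y/2$, and every other index satisfies $q_m(y-y_i)^2\le2\eta_m/y$.

**Lemma A.1.** *For each active value $i$, let $\ell_i$ and $\ell_i'$ be vectors of Euclidean norm at most $r$ whose $i$th coordinates are zero. Put*
$$Q_i(x)=q_m(\langle\ell_i,x\rangle)\,q_m(\langle\ell_i',x\rangle),\qquad P_i(x)=x_i\{1-Q_i(x)\}.$$
*Then $\|\sum_iv_iP_i\|_*\le2(8r+2)^{2m}\|v\|_2$ for every $v$.*

*Proof.* Let $\mathsf T$ be a tensor of order $l\ge2$ that vanishes when all its indices are equal. The function $\langle\mathsf T,x^{\otimes l}\rangle$ has the required form. Its coefficient $a_J$ is $s^{-l/2}$ times the sum of the entries of $\mathsf T$ whose set of indices is $J$.

For $|J|=j\le s$, there are at most $j!\binom lj j^{l-j}$ such entries. By Cauchy–Schwarz, $a_J^2/c_j^2$ is at most their sum of squares multiplied by
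$$2^j\binom lj(j/s)^{l-j}\le3^l.$$
Hence $\|\langle\mathsf T,x^{\otimes l}\rangle\|_*\le2^l\|\mathsf T\|_2$.

Expanding $\sum_iv_iP_i$ gives the tensors $\sum_iv_i\,\mathbf e_i\otimes\ell_i^{\otimes j}\otimes(\ell_i')^{\otimes j'}$ for $j+j'\ge1$, with coefficients $-q_{m,j}q_{m,j'}$. Here $\mathbf e_i$ is the $i$th coordinate vector. Each tensor vanishes when all its indices are equal, and has norm at most $r^{j+j'}\|v\|_2$. Summing and applying (10) with $y=2r$ proves the claim. ∎

Write $H=2\cdot100^D$, so that $H\le2\kappa^{1/6}$.

**Step 4: fixed designs.** Here $u\sim\mathcal N(0,M)$, so $\mathbb E_0u^\top Mu=\|M\|_F^2$. We may assume $M\ne0$. Put $A=M/\|M\|_F$, and let $a_i$ be the Euclidean norm of row $i$ of $A$. Then $\sum_ia_i^2=1$.

Apply Lemma A.1 with $m=D$, $r=1$ and
$$\langle\ell_i,x\rangle=\sum_{j\ne i}\frac{|A_{ij}|}{a_i}x_j,\qquad\langle\ell_i',x\rangle=\sum_{j\ne i}a_jx_j,$$
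taking $\ell_i=0$ if $a_i=0$. Both forms lie in $[0,1]$ at every query $x$. Using $2|Q_iQ_j|\le Q_i^2+Q_j^2$, we get
$$\begin{aligned}
\sum_{i,j}A_{ij}x_ix_jQ_iQ_j
&\le\sum_ix_iQ_i^2\sum_j|A_{ij}|x_j\\
&\le\sum_ia_ix_iQ_i^2\{\langle\ell_i,x\rangle+s^{-1/2}\}\\
&\le(\eta_D+s^{-1/2})\sum_ia_ix_i\,q_D(\langle\ell_i',x\rangle)^2\\
&\le(\eta_D+s^{-1/2})(2\eta_D+s^{-1/2})\\
&\le4(D^{-4}+s^{-1}).
\end{aligned}$$
The fourth inequality is (11) with $y_i=a_ix_i$.

Write $A$ as a sum of matrices $vv^\top$, and apply (9) to each with $P=\sum_iv_iP_i$. This gives
$$\|M\|_F=\operatorname{tr}(AM)\le H^2\operatorname{tr}A+4B(D^{-4}+s^{-1}).$$
Since $\operatorname{tr}M\le\operatorname{tr}\mathbf X^\top\mathbf X\le B$, we have $\operatorname{tr}A\le B/\|M\|_F$. As $s=k$, it follows that
$$\|M\|_F\le4B(D^{-4}+k^{-1})+H\sqrt B.$$
Under the budget of the theorem, $\gamma H\sqrt B\to0$. By (8), $\mathrm{KL}(P_0\|P_1)\le Cc^2+o(1)$.

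**Step 5: adaptive designs.** Now $u$ and $M$ are dependent. We use two bounds that hold for every realization of the design.

**Lemma A.2.** *Suppose $s\le D^3$, and put $\Theta=52^2B/s+(8^DsH)^2$. Then*
$$v^\top Mv\le\Theta\|v\|_3^2\quad\text{for all }v,\qquad\Big(\sum_iM_{ii}^{3/2}\Big)^{2/3}\le\Theta .$$

*Proof.* Fix $w\ge0$ with $\|w\|_3=1$. Partition its support into
$$\mathcal I_0=\{i:w_i>s^{-1/3}\},\qquad\mathcal I_j=\{i:2^{-j}s^{-1/3}<w_i\le2^{1-j}s^{-1/3}\}\quad(j\ge1).$$
Put $z_j=2^{1-j}s^{2/3}$. For every $S$ with $|S|\le s$,
$$\sum_{i\in S\cap\mathcal I_j}w_i\le z_j,\qquad\sum_{i\in\mathcal I_j}w_i^2\le2^js^{1/3}.$$
For $j=0$, the first inequality follows from Hölder's inequality.

For $i\in\mathcal I_j$, define $Q_i$ and $P_i$ as in Lemma A.1, with degree $D_j=\lfloor D/(j+1)\rfloor$ and
$$\ell_i=\ell_i'=\frac{\sqrt s}{z_j}\,w\,1_{\mathcal I_j\setminus\{i\}}.$$
Off the support of $w$, put $Q_i=1$ and $P_i=0$.

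For $i\in\mathcal I_j$ we have $\|\ell_i\|_2\le4^j$, so
$$\|P_i\|_*\le2(8\cdot4^j+2)^{2D_j}\le2\cdot10^{2(j+1)D_j}\le H.$$
Moreover, $P_i=0$ when $j\ge D$, and the levels $j<D$ contain at most $8^Ds$ indices in total. Therefore $\sum_i\|P_i\|_*\le8^DsH$.

At every query, $0\le Q_i\le1$. Apply (11) within each level, with $y_i=w_i/z_j$ for $i\in S\cap\mathcal I_j$. Since $\eta_{D_j}\le(j+1)^2/D^2$ and $s^{2/3}\le D^2$,
$$\sum_{i\in S}w_iQ_i(x(S))\le\sum_{j\ge0}(2\eta_{D_j}z_j+2^{1-j})\le4\sum_{j\ge0}(j+1)^22^{-j}+4=52. \tag{12}$$

For the first claim, normalize $\|v\|_3=1$ and take $w=|v|$. Apply (9) with $P=\sum_iv_iP_i$. By (12), each residual has absolute value at most $52/\sqrt s$.

For the second claim, apply (9) to each coordinate vector with $P=P_i$. By (12),
$$\sum_iw_iM_{ii}\le(8^DsH)^2+52B/s\le\Theta.$$
Taking the supremum over $w$ finishes the proof. ∎

Rosenthal's martingale inequality [15, Theorem 2.12] states that martingale differences $\delta_b$ satisfy
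$$\mathbb E\Big|\sum_b\delta_b\Big|^3\le C\,\mathbb E\Big(\sum_b\mathbb E[\delta_b^2\mid\text{past}]\Big)^{3/2}+C\sum_b\mathbb E|\delta_b|^3.$$
Apply it to each coordinate in (7). Since $\sum_b|r_{bi}|^3\le M_{ii}^{3/2}$, we get $\mathbb E_0|u_i|^3\le C\,\mathbb E_0M_{ii}^{3/2}$. Lemma A.2 and Jensen's inequality now give
$$\mathbb E_0u^\top Mu\le\Theta\Big(\sum_i\mathbb E_0|u_i|^3\Big)^{2/3}\le C\Theta^2.$$
Also, $(8^DsH)^2\le4D^6\kappa^{1/2}=o(1/\gamma)$. Under the budget of the theorem, (8) again yields $\mathrm{KL}(P_0\|P_1)\le Cc^2+o(1)$.

**Step 6: conclusion.** Choose $c$ so that the divergence is eventually at most $1/50$. By Pinsker's inequality, the two error probabilities of any test between the priors sum to at least $9/10$.

We have $(1+\epsilon)(1-\epsilon/4)\ge1+\epsilon/2$. Hence, by (6), an estimate with relative error at most $\epsilon/4$ identifies the prior, outside an event of prior probability $o(1)$. Under one of the priors, the estimator must therefore fail with probability at least $9/20-o(1)$. Both priors give $\mathcal H_n$ probability $1-o(1)$, which proves the theorem. ∎

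### A.3 Proof of Lemma 4.1

Define $\Delta^\circ$ and $T^\circ$ by replacing $\psi(i)$ with $g(Z_i)/\lambda$. In either case, $\sqrt T$ is a seminorm of $\Delta$. Given the data, the coordinates of $\Delta-\Delta^\circ$ are independent and centered. Lemma 2.1 therefore gives
$$\mathbb E(\sqrt T-\sqrt{T^\circ})^2\le2\,\mathbb E\|\Delta-\Delta^\circ\|_2^2\le8\lambda=o(W). \tag{13}$$

Let $\hat s^2$ be the empirical variance of the $g(Z_i)$, with divisor $n$. Then $\mathbb E_*T^\circ=k\hat s^2/\lambda^2$. By (2),
$$\mathbb E\big|\hat s^2/\mathbb Eg^2-1\big|\le\sqrt{M_4\lambda}+1/n.$$
Lemma 2.1 gives $k\mathbb Eg^2/\lambda^2=(1+o(1))W$. Thus $\mathbb E_*T^\circ/W\to1$ in $L^1$.

Expanding fourth moments gives, for either choice of $T$,
$$\mathbb E(T^\circ)^2\le\frac{4k\,\mathbb Eg^4+3k^2\,\mathbb E\hat s^4}{\lambda^4}=O(W^2).$$
The anchor pairs are conditionally independent, so $\mathbb E|\bar T^\circ-\mathbb E_*T^\circ|=O(W/\sqrt R)$. Finally, (13) and Cauchy–Schwarz give $\mathbb E|T-T^\circ|=o(W)$. ∎

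### A.4 Proof of Lemma 4.2

Condition on the data. Let $f=\sum_{J\subseteq[k]}f_J$ be the Hoeffding decomposition of $f$ in its $k$ uniform indices. Then $f_\emptyset=V$, $f_{\{r\}}(I)=\psi(I_r)$, and $\sum_J\mathbb E_*f_J^2\le1$.

Fix $\varsigma$, and put $a_r=a_r^{\varsigma\operatorname{sgn}(v_r)}$. At node $t$, the kernel output has conditional mean $V+u(t)$, where
$$u(z)=\sum_{J\ne\emptyset}f_J(a)\prod_{r\in J}(1-e^{-z|v_r|})=\sum_{j\ge1}u_jz^j.$$
Here $u_1=\sum_r|v_r|\psi(a_r)$. The average of $\varsigma u_1$ over the two signs is $\langle v,\Delta\rangle$. So $\rho_D(v)$ is the average of $\varsigma(\int u\,d\mu_D-u_1)$.

Under either assumption on $v$, the vector $a$ is uniform given $v$, and the coordinates of $v$ are independent. Also $\mathbb E(e^{|v_r|/2}-1)^2<1$. In the normal case this expectation equals
$$2e^{1/2}\Phi(1)-4e^{1/8}\Phi(1/2)+1<0.65.$$

Orthogonality of the $f_J$ therefore gives $\mathbb E|u(z)|^2\le1$ for complex $z$ with $|z|=1/2$. By Parseval's identity, $\sum_j4^{-j}\mathbb Eu_j^2\le1$. Since $\mu_D$ is supported on $[0,1/4]$,
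$$\Big|\int u\,d\mu_D-u_1\Big|\le8D^2\sum_{j>D}|u_j|4^{-j}\le8D^22^{-D}\Big(\sum_j4^{-j}u_j^2\Big)^{1/2}.$$
Squaring and averaging proves the lemma. ∎

### A.5 Proof of Theorem 4.3

Take $T=2(\sum_r\Delta_r)^2$. A probe of degree $d$ is bounded by $8d^2$. The triangle inequality in $\mathbb R^R$ and Lemma 4.2 give
$$\mathbb E\Big(\sqrt{\hat\sigma^2/\lambda}-\sqrt{\bar T}\Big)^2\le2\,\mathbb E\Big(\hat L_1-\sum_r\Delta_r\Big)^2\le128d^4(m^{-1}+4^{-d})=o(1/\kappa).$$
Since $W\ge1/\kappa$, the result follows from Lemma 4.1. ∎

### A.6 Proof of Theorem 4.4

Consider one anchor pair, and let $\mathcal F$ be generated by this pair and the data. For a random vector $Y$ in $\mathbb R^k$, let $\mathcal K(Y)$ denote the relative entropy of its conditional law given $\mathcal F$ with respect to $\mathcal N(0,I_k)$.

**Lemma A.3.** *A score satisfies $\mathbb E\mathcal K(X)\le1$. Its conditional mean is $\mathbb E[X\mid\mathcal F]=\alpha\tilde\Delta$, where*
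$$\mathbb E\|\tilde\Delta-\Delta\|_2^2\le(d+2)2^{-d}.$$

*Proof.* Condition also on $t$ and the groups. The subvectors of $X$ belonging to different groups are independent, and the ungrouped coordinates are independent standard normals.

For a group $S$, let $b(G_S)$ be the conditional mean of its rounded output given $G_S$. The density of $X_S$ relative to the standard normal law is
$$1\pm\{b(x)-b(-x)\}/2.$$
Its relative entropy is at most its $\chi^2$-divergence. By symmetry of $G_S$, this is at most $\mathbb E_G\{b(G_S)-V\}^2$.

Averaging over the anchors and over $S$ gives $\sum_{J\ne\emptyset}t^{|J|}\mathbb E_*f_J^2\le t$. There are at most $1/t$ groups. Additivity and convexity of relative entropy now give $\mathbb E\mathcal K(X)\le1$.

For the mean, let $\varepsilon$ be a uniform sign vector, and write $a^\varepsilon=(a_r^{\varepsilon_r})_r$. For $r\in J$, put
$$\Delta_{r,J}=\mathbb E_\varepsilon[\varepsilon_rf_J(a^\varepsilon)].$$
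In particular, $\Delta_{r,\{r\}}=\Delta_r$. Given that $r$ lies in a particular group, every other position joins that group independently with probability $t$. Hence
$$\mathbb E[X_r\mid\mathcal F,t]=\operatorname{sgn}(\nu\{t\})\,t\lfloor1/t\rfloor\sqrt{2/\pi}\sum_{J\ni r}t^{|J|-1}\Delta_{r,J}.$$
Averaging over $t$ gives $\alpha\tilde\Delta_r$, where
$$\tilde\Delta_r=\Delta_r+\sum_{J\ni r,\ |J|\ge d+2}\Delta_{r,J}\int t^{|J|-1}\,d\nu .$$

For fixed $r$, the variables $\Delta_{r,J}$ are orthogonal over the anchors. Also, $f_J(a^\varepsilon)$ and $f_J(a^{\varepsilon'})$ are orthogonal unless $\varepsilon_J=\varepsilon_J'$. Thus $\mathbb E_*\Delta_{r,J}^2=2^{-|J|}\mathbb E_*f_J^2$. Each integral above has absolute value at most $2$, so
$$\mathbb E_*\|\tilde\Delta-\Delta\|_2^2\le4\max_{j\ge d+2}j2^{-j}=(d+2)2^{-d}.\qquad∎$$

We now prove the theorem. Fix a grid point $w\ge W$. Abbreviate $m=m_w$, $K=K_w$ and $D=Kd$. Let $v$ be the first-stage direction and $\hat L$ the average of its probes. By Lemmas 4.1 and A.3, both $\mathbb E\|\Delta\|_2^2$ and $\mathbb E\|\tilde\Delta\|_2^2$ are at most $W$ for large $n$.

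**The bias of the second stage.** The entropy power inequality [16, Theorem 17.7.3] states that independent vectors in $\mathbb R^k$ with finite differential entropies $\mathsf h$ satisfy
$$e^{2\mathsf h(Y+Y')/k}\ge e^{2\mathsf h(Y)/k}+e^{2\mathsf h(Y')/k}.$$
Given $\mathcal F$, the scores are i.i.d. with bounded density relative to the normal law. Hence $\mathsf h(v)\ge\mathsf h(X)$ conditionally on $\mathcal F$.

Relative entropy to $\mathcal N(0,I_k)$ equals $-\mathsf h(Y)+\frac12\mathbb E\|Y\|_2^2+\frac k2\log(2\pi)$. Moreover,
$$\mathbb E[\|v\|_2^2\mid\mathcal F]=\mathbb E[\|X\|_2^2\mid\mathcal F]+(m-1)\alpha^2\|\tilde\Delta\|_2^2.$$
Since $m\le2d/w$, it follows that
$$\mathbb E\mathcal K(v)\le1+mW/2\le1+d. \tag{14}$$

Let $E=\{|\rho_D(v)|>8D^22^{-D/2}\}$. Let $Q$ be the law under which $\mathcal F$ has its true distribution and $v$ is an independent standard normal vector. Lemma 4.2 and Markov's inequality give $Q(E)\le2^{-D}$.

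The relative entropy of the true joint law with respect to $Q$ is $\mathbb E\mathcal K(v)$. Applying the data processing inequality to $1_E$ and using (14), we obtain, for large $n$,
$$\mathbb P(E)\le\frac{\mathbb E\mathcal K(v)+\log2}{D\log2}\le\frac2K. \tag{15}$$
Outside $E$, we have $|\rho_D(v)|\le8d^22^{-d/2}\le8d^2/\kappa$.

**The error at one scale.** Decompose
$$\frac{\hat L}{\alpha\sqrt m}-\|\Delta\|_2^2
=\langle\tilde\Delta-\Delta,\Delta\rangle
+\frac{\langle v-\mathbb E[v\mid\mathcal F],\Delta\rangle}{\alpha\sqrt m}
+\frac{\rho_D(v)}{\alpha\sqrt m}
+\frac{\hat L-\mathbb E[\hat L\mid\mathcal F,v]}{\alpha\sqrt m}.$$

By Lemma A.3, the first term has $L^1$ norm at most $C\sqrt{dW}/\kappa$.

For the second term, use the entropy inequality $\mathbb E_P\varphi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\varphi$ with $\varphi(x)=\langle x,\Delta\rangle^2/(4\|\Delta\|_2^2)$. It gives
$$\mathbb E[\langle X,\Delta\rangle^2\mid\mathcal F]\le\{4\mathcal K(X)+2\}\|\Delta\|_2^2.$$
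The vectors $v$ and $X$ have the same conditional covariance. By Cauchy–Schwarz, the second term therefore has $L^1$ norm at most $C\sqrt{Ww/d}$.

Outside $E$, the third term is at most $Cd^{3/2}\sqrt w/\kappa$ in absolute value. The fourth term has $L^2$ norm at most $CD^2/\sqrt{m\,m_w'}\le Cw/K$.

Since $w\ge W\ge1/\kappa$ and $d^4=o(\kappa)$, these bounds combine to give
$$\frac1w\,\mathbb E\Big[\Big|\frac{\hat L}{\alpha\sqrt m}-\|\Delta\|_2^2\Big|\,1_{E^c}\Big]\le C\Big(\sqrt{\frac W{wd}}+\frac1{K_w}\Big). \tag{16}$$

**Choice of scale.** Summing over the dyadic grid points $w\ge W$, we have
$$\sum_w\sqrt{W/w}\le C,\qquad\sum_wK_w^{-1}\le C/R^2.$$
By (15), the probability that $E$ occurs for some anchor pair and some such $w$ is at most $C/R$. Average (16) over the anchor pairs and sum over $w$. Together with Lemma 4.1 for $T=2\|\Delta\|_2^2$, this yields
$$\max_{w\ge W}\frac{|\hat W_w-W|}w\to0\quad\text{in probability}.$$

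Suppose this maximum is at most $\epsilon\le1/8$. The smallest grid point $w_0\ge W$ satisfies $w_0<2W$, so $\hat W_{w_0}\ge w_0/4$. The selected point $w$ is therefore at least $W$. It satisfies $w/4\le W+\epsilon w$, so $w\le8W$. Hence $|\hat W_w-W|\le8\epsilon W$, which proves consistency.

Finally, the number of base learners is at most
$$R\sum_w(4d^2m_w+m_w')\le CR^{13}\kappa d^3\sum_w(\kappa w)^{-1/2}\le CR^{13}\kappa d^3.\qquad∎$$
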